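# Learning and Earning with Memory in High Dimensions: A Planted-Clique Separation between Exogenous and Reactive Change-Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm sets prices for $T$ consumers whose demand follows an $s$-sparse generalized linear model with unknown change-points. Parameters are bounded in $\ell_1$-norm, and covariates are bounded and well conditioned. We ask whether the firm can reuse what it learned before a change, and we show that the answer for polynomial-time policies depends on whether the market reacts to prices. Let $N$ count the changes together with the coefficients that differ from the previous regime. Let $K\le N$ be the same count measured from the closest earlier regime, taken to be at least $s$. Without limits on computation, the minimax regret is $\sqrt{KT}$ up to logarithmic factors, for exogenous and reactive changes alike. For exogenous changes, we give a polynomial-time policy that attains this rate up to a further factor $s^{o(1)}$. It knows $s$ but nothing about the changes. For reactive changes, the rate $\sqrt{NT}$ is attainable in polynomial time, and under the planted clique conjecture it cannot be improved by a polynomial factor. The lower bound uses linear demand with covariate-dependent price sensitivity, only two regimes, $k$ changes, sparsity $k^{\nu}$ with $0<\nu\le1$, and a polynomial horizon $T\ge k^8$. It persists if the market reacts only once every $\sqrt T/k^2$ periods, and disappears if the market reacts at most once every $\sqrt{sT}$ periods.

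## 1. Introduction

A change in demand is rarely a complete break with the past. Seasons return, and a shock may move two coefficients of a model that has fifty. Yet the standard response to a change-point is to restart. Zhao, Jiang, Yu and Chen (2023) study a sparse generalized linear model (GLM) with $\Upsilon$ change-points. Their policy discards its data after each detected change and has regret $O(s\sqrt{\Upsilon T}\log(dT))$ under a spacing condition. Every change is charged for a whole model, although their simulated markets alternate between just two parameter vectors.

This paper asks when that charge can be avoided. We distinguish *exogenous* changes, which are fixed in advance, from *reactive* changes, whose timing may depend on past prices. The latter arise when price experiments themselves disturb consumers or competitors. The two kinds of change turn out to have the same statistical difficulty and, assuming the planted clique conjecture, different computational difficulty.

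Two quantities govern the answer. Regard the successive parameter vectors as points in Hamming space. The *path length* $N$ pays for moving from each regime to the next. The *tree length* $K$ pays for reaching each regime from the closest earlier one. If the market alternates between two $s$-sparse regimes with disjoint supports, then $N\asymp s\Upsilon$, whereas $K\asymp s+\Upsilon$.

### 1.1 List of Contributions

All results hold under the boundedness and eigenvalue conditions of Section 2. None requires a minimal change size or a minimal spacing.

- **Memory is efficient under exogenous changes.** We give a polynomial-time policy with regret $\sqrt{KT}$, up to logarithmic factors and a factor $e^{C\sqrt{\log s}}$ (Theorem 1). It takes $s\le K$ as input and needs no information about the changes. With $M$ distinct regimes its regret is also $\widetilde O(\sqrt{(Ms+\Upsilon)T})$. These guarantees extend to markets that react at most once every $\sqrt{sT}$ periods.

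- **Reactive changes are statistically no harder.** Given $K$, an exponential-time policy has regret $O(\sqrt{KT\log(dT)})$ against any reactive market. Given $N$, a polynomial-time policy has regret $O(\sqrt{NT\log(dT)})$ (Theorem 2). No policy improves on $\sqrt{KT}$ (Theorem 3).

- **Memory is hard under reactive changes.** Assume the planted clique conjecture. In the polynomial regime described in the abstract, every polynomial-time policy has regret at least $k^{-\epsilon}\sqrt{skT}$ on a reactive linear market with two regimes (Theorem 4). This is essentially the cost of relearning the model after each of the $k$ changes.

For example, take $s=k$ and $T=k^8$. Polynomial-time policies achieve $T^{9/16+o(1)}$ under exogenous changes. Under reactive changes that rate remains statistically achievable, while the best polynomial-time exponent rises to $5/8$ under the conjecture.

### 1.2 Related Literature

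**Dynamic pricing under non-stationarity.** Besbes and Zeevi (2011) and Keskin and Zeevi (2017) treat markets without covariates. Zhao et al. (2023), our starting point, introduce high-dimensional covariates. The closest later result is that of Jiang and Zhao (2026). They obtain $\widetilde O(\sqrt{d(\Upsilon+1)T})$ without spacing conditions or knowledge of $\Upsilon$, with a matching lower bound, and they indicate that their method extends to sparse models. They also allow drifting parameters and need no quantitative lower bound on eigenvalues. These policies restart, so their rates multiply model size by the number of changes. Theorem 1 replaces that product by the tree length.

**Learning with long-term memory.** Herbster and Warmuth (1998) and Bousquet and Warmuth (2002) solve the switching and recurring problems for an explicit list of experts. Zheng et al. (2019) consider bandit feedback. Li et al. (2021) reuse recurring linear models under detectability conditions, Lazzaretto et al. (2026) exploit an invariant subspace, and Gafni et al. (2026) track a recurring scalar mean. In our problem there are exponentially many possible regimes, so a short list of them must first be discovered.

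**Computational lower bounds.** Reductions from planted clique to sparse estimation go back to Berthet and Rigollet (2013). Kane et al. (2022) give a computational gap in reinforcement learning. Oblivious and adaptive adversaries have been separated computationally for dynamic algorithms (Beimel et al. 2022). Marinov and Zimmert (2021) show that an adaptive adversary statistically obstructs adaptation to an unknown number of switches. Our separation holds when that number is known. We are not aware of an earlier result of this kind for pricing.

Several of our tools are borrowed:

- Random exploration at many scales follows Auer et al. (2019) and Chen et al. (2019).
- Our aggregation rule is a second-order exponential-weights method in the manner of van Erven and Koolen (2016) and Gaillard and Wintenberger (2018).
- Passing from online regression to regret follows the idea of Foster and Rakhlin (2020).
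- The packing argument for trees is familiar from online Steiner trees (Imase and Waxman 1991).

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_0$ for the number of nonzero entries. Put $\Lambda=\log(dT)$, with $T\ge3$. The constants $c,C>0$ depend only on the fixed quantities in Assumptions 1 and 2, and may change from line to line. A *dyadic interval* has the form $\{(i-1)2^j+1,\dots,i2^j\}$. Its *parent* is the dyadic interval of twice the length that contains it.

## 2. Problem Formulation

### 2.1 Model Setup

In period $t\le T$ the seller observes $z_t\in\mathbb R^d$, posts $p_t\in[p_l,p_u]$, where $p_l<p_u$, and observes
$$y_t=\psi'(x_t^\top\theta_t)+\varepsilon_t,\qquad x_t=(z_t^\top,\,p_tz_t^\top)^\top,\qquad \theta_t=(\alpha_t^\top,\beta_t^\top)^\top .$$
The expected revenue at price $p$ is $r_t(p)=p\,\psi'(z_t^\top\alpha_t+p\,z_t^\top\beta_t)$. This is the personalized model of Ban and Keskin (2021), also used by Jiang and Zhao (2026). When $z_t$ contains an intercept, the model of Zhao et al. (2023) is the case in which only the intercept of $\beta_t$ is nonzero.

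**Assumption 1.**

(i) $\theta_t\in\Theta=\{\theta:\|\theta\|_1\le W\}$ and $\|\theta_t\|_0\le s$, where $1\le s\le2d$.

(ii) The function $\psi$ is known, and $\psi''$ is continuous and positive.

(iii) Given the past, $z_t$ and $p_t$, the noise has mean zero and $\mathbb E\,e^{|\varepsilon_t|/\sigma}\le2$.

(iv) There is an efficiently computable price $\varphi(z,\theta)\in[p_l,p_u]$ such that, for every $\theta=(\alpha,\beta)$,
$$\max_p r_t(p)-r_t(\varphi(z_t,\theta))\le C_r\big[\{z_t^\top(\alpha-\alpha_t)\}^2+\{z_t^\top(\beta-\beta_t)\}^2\big].$$

Part (iv) is the usual quadratic bound on lost revenue. It holds for linear, logistic and Poisson demand when $z_t^\top\beta_t$ is negative and bounded away from zero and the optimal prices are interior. One clips the two estimated indices to their known ranges and posts the best feasible price.

**Assumption 2.** $\|z_t\|_\infty\le1$, and given the past, $\sigma_lI\preceq\mathbb E\,z_tz_t^\top\preceq\sigma_uI$ with $\sigma_l>0$.

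**Market evolution.** Let $D$ be a power of two, and cut time into consecutive *blocks* of length $D$. A market with *review period* $D$ acts at the start of each block. Using the observed history and its own randomization, it commits to the parameter, the covariate law and the conditional noise law for every period of the block. The data are then drawn independently across these periods. The seller does not observe the commitments. The market is exogenous if $D\ge T$ and fully reactive if $D=1$.

Let $\theta^{(1)},\dots,\theta^{(\Upsilon+1)}$ be the parameters on the successive stationary segments, which we call *regimes*, and let $\theta^{(0)}=0$. The path length and the tree length are
$$N(\boldsymbol\theta)=\sum_{j=1}^{\Upsilon+1}\big(1+\|\theta^{(j)}-\theta^{(j-1)}\|_0\big),\qquad K(\boldsymbol\theta)=\sum_{j=1}^{\Upsilon+1}\Big(1+\min_{0\le i<j}\|\theta^{(j)}-\theta^{(i)}\|_0\Big).$$
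Always $K(\boldsymbol\theta)\le N(\boldsymbol\theta)\le(2s+1)(\Upsilon+1)$. If there are $M$ distinct regimes, then $K(\boldsymbol\theta)\le Ms+\Upsilon+1$. The tree length is also small when all regimes are distinct but each lies close to some earlier one.

For $s\le K\le N$, let $\mathcal M(K,N,D)$ be the class of markets with review period $D$ that satisfy Assumptions 1 and 2, and for which $K(\boldsymbol\theta)\le K$ and $N(\boldsymbol\theta)\le N$ whatever the seller does.

### 2.2 Pricing Policies and Performance Metric

A policy is non-anticipating and may randomize. It may use $T$ and the fixed quantities in the assumptions. Its regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big\{\max_p r_t(p)-r_t(p_t)\Big\},$$
where the benchmark is evaluated along the realized parameter path. A policy is *efficient* if its running time is polynomial in $d$ and $T$. As is customary, we describe computations in exact arithmetic, with real inputs read to polynomially many bits.

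## 3. The Library-Assisted Dynamic Pricing Algorithm

### 3.1 Algorithm Description

The library-assisted dynamic pricing (LADP) policy keeps a *library* of parameter estimates. New entries are learned in randomly placed windows of experiments, each as a sparse correction of an older entry. A *tracker* follows whichever entry currently fits best. Independent *audits* raise the exploration rate when the tracker performs poorly.

To *experiment* is to post a price drawn uniformly from $\{p_l,p_u\}$. Put
$$\tau_\ell=C_1\min\{s\Lambda,\sqrt{\ell\Lambda}\},$$
where $C_1$ is a sufficiently large constant.

**Algorithm 1 (LADP).** Set $q=\min\{1,\sqrt{s/T}\}$ and start an epoch. An epoch starting at $t_0$ begins with library $\{0\}$, a new tracker and score zero. Let $\mathcal D$ be the set of dyadic intervals contained in $[t_0,T]$. In period $t$, let $\mathcal C_t$ be the current library and $v_t$ the tracker's estimate.

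- **A. Exploration.** Each $I\in\mathcal D$ starting at $t$ becomes a *learning window* with probability $q$, and independently an *audit window* with probability $q$. Independently, draw $B_t\sim\mathrm{Bernoulli}(q)$. Experiment if $B_t=1$ or if $t$ lies in a window of this epoch.
- **B. Exploitation.** Otherwise post $\varphi(z_t,v_t)$.
- **C. Memory.** Update the tracker if $B_t=1$. For each learning window $I$ ending at $t$, append $\mathrm{FIT}(I,\mathcal C_{\min I})$ to the library.
- **D. Audit.** For each audit window $I$ ending at $t$, compute $\check\theta_I=\mathrm{FIT}(I,\{0\})$. If $\sum_{t'\in I}\|v_{t'}-\check\theta_I\|^2>4\tau_{|I|}$, raise an *alarm* and add $\tau_{|I|}$ to the score. If the score is at least $q^2T$ and $q<1$, replace $q$ by $\min\{1,2q\}$ and start a new epoch.

### 3.2 The Estimation Subroutines

Both FIT and the tracker use one aggregation rule. An experiment in period $t$ yields the score function $g_t(\theta)=\{\psi'(x_t^\top\theta)-y_t\}x_t$.

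**Aggregation.** Each expert $i$ in a finite set has a prior weight $\pi(i)$. Before period $t$ it proposes a vector $u_t^i$ with $\|u_t^i\|_1\le2W$. The output $v_t$ is the weighted mean of the proposals. In each *update period* we experiment and multiply the weight of expert $i$ by $\exp(\eta X_t^i)$, where
$$X_t^i=\langle g_t(v_t),v_t-u_t^i\rangle-\gamma\|v_t-u_t^i\|^2 .$$
The constants $\eta,\gamma>0$ are fixed in Appendix A. We call a quantity *predictable* if it is determined before $z_t$ and the experimental price of period $t$ are drawn.

**Proposition 1.** Let the update periods be predictable, and let $\sum'$ denote summation over them. Let $u_t$ be predictable. Let $\iota$ be an expert, possibly chosen in hindsight, with $u_t^\iota=u_t$ in every update period. Then
$$\mathbb E\exp\Big\{c\sum\nolimits'\|v_t-\theta_t\|^2-C\sum\nolimits'\|u_t-\theta_t\|^2-\tfrac12\log\tfrac1{\pi(\iota)}\Big\}\le1 .$$

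**The tracker.** Number the library slots $0,\dots,2T$, and let an empty slot hold the zero vector. An expert is a sequence of slots, and it proposes the content of its current slot. The prior is the Markov chain that starts uniformly and, in each period, jumps to a uniform slot with probability $1/T$. The fixed-share recursion of Herbster and Warmuth (1998) computes $v_t$ efficiently.

**FIT.** Use the grid of mesh $W/(dT)$ in each coordinate. Write $[\theta]$ for rounding toward zero, so that $\|[\theta]-\theta\|\le2W/T$. In $\mathrm{FIT}(I,\mathcal C)$, the experts are the grid points $u$ with $\|u\|_1\le2W$. Their prior is
$$\pi(u)\propto\sum_{c\in\mathcal C}(dT)^{-2\|u-c\|_0}.$$
We update in every period of $I$, average the outputs over $I$, project the average onto $\Theta$, and round.

For fixed $c$, the weight of $u$ is a product over coordinates. Dynamic programming over the coordinates, with $\|u\|_1$ as the state, therefore computes the weighted mean in polynomial time.

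Call $I\in\mathcal D$ *clean* if $|I|\le D$ and $\theta_t$ takes a single value $\theta_I$ on $I$. A clean interval lies inside one block, so $\theta_I$ is determined when $I$ begins.

**Proposition 2.** Let $I$ be clean. Let $\mathcal C\subset\Theta$ be a set of at most $2T+1$ grid points that contains $0$ and is determined when $I$ begins. With conditional probability at least $1-(dT)^{-10}$, the estimate $\hat\theta_I=\mathrm{FIT}(I,\mathcal C)$ satisfies
$$\|\hat\theta_I-\theta_I\|^2\le C_0\inf_{c\in\mathcal C,\ \theta'\in\Theta}\Big\{\|c-\theta'\|^2+\frac{\Lambda(1+\|\theta_I-\theta'\|_0)}{|I|}\Big\},\qquad \|\hat\theta_I-\theta_I\|^2\le\frac{\tau_{|I|}}{|I|}. \tag{1}$$
Here $C_0\ge1$ is a constant.

In words, once some regime $\theta'$ has been learned, a nearby regime costs only the coordinates in which the two differ.

## 4. Theoretical Guarantees

### 4.1 Regret Analysis

**Theorem 1.** LADP is efficient and uses none of $K$, $N$, $D$ or $\Upsilon$. For every market in $\mathcal M(K,N,D)$,
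$$R_T\le C\Lambda^{C}e^{C\sqrt{\log s}}\Big(\sqrt{KT}+\frac{sT}{D}\Big).$$
If the market always has at most $M$ distinct regimes and $\Upsilon$ change-points, then also
$$R_T\le C\Lambda^{C}\Big(\sqrt{(Ms+\Upsilon)T}+\frac{sT}{D}\Big).$$

The term $sT/D$ is dominated when $D\ge\sqrt{sT}$, and in particular for exogenous markets. In that case the second bound is never worse than $\widetilde O(\sqrt{s(\Upsilon+1)T})$.

**A sketch of the proof.** Group the regimes hierarchically, so that level $j$ has $O(K/b^j)$ groups of Hamming diameter $O(b^j)$. Once the market has spent $n$ periods in a group, some learning window of length about $qn$ has fallen in that group. By (1), this window refines the estimate inherited from the next coarser level, at a cost of about $b^{j+1}/(qn)$. Each level therefore contributes about $bK/q$. Errors grow by a constant factor per level, which leads to the choice $b\approx e^{\sqrt{\log s}}$. The audits find a value of $q$ that balances $K/q$ against the cost $qT$ of experimenting.

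This argument needs windows that the market cannot interrupt. The next theorem does not.

**Theorem 2.** For every review period $D$, including $D=1$, the following hold on $\mathcal M(K,N,D)$.

(i) A policy that knows $K$ has $R_T\le C\sqrt{KT\Lambda}$.

(ii) An efficient policy that knows $N$ has $R_T\le C\sqrt{NT\Lambda}$.

### 4.2 A Minimax Lower Bound on the Regret

Our lower bounds use the following *linear markets*. Prices lie in $[0,2]$. The covariate is $z_t=(1,\zeta_t)$, with $\zeta_t$ independent and uniform on $\{-1,1\}^{d-1}$. Demand is
$$y_t=2-p_t+(1-p_t)\,\zeta_t^\top w_t+\varepsilon_t,\qquad \varepsilon_t\sim N(0,1),\qquad \|w_t\|_1\le\tfrac12. \tag{2}$$
Thus $\alpha_t=(2,w_t)$ and $\beta_t=(-1,-w_t)$. Assumptions 1 and 2 hold with $W=4$ and absolute constants, for any $s\ge2+2\max_t\|w_t\|_0$.

**Theorem 3.** Let $d\ge2$, $s\ge4$ and $5\le K\le T$. Every policy has $R_T\ge c\sqrt{KT}$ on some exogenous linear market with path length, and hence tree length, at most $K$.

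This is a version of the two-point bounds of Zhao et al. (2023) and Jiang and Zhao (2026). We include a short proof for completeness.

### 4.3 A Computational Lower Bound on the Regret

We use the standard planted clique conjecture, in the following form (see Berthet and Rigollet 2013, Brennan et al. 2018).

**Conjecture (planted clique).** Fix $\delta>0$, and let $m=m(k)\ge k^{2+\delta}$ be polynomially bounded. Consider testing $G(m,1/2)$ against the same graph with a clique planted on $k$ uniformly chosen vertices. For every randomized polynomial-time test and all large $k$, the two error probabilities sum to at least $1/2$.

**Theorem 4.** Assume the planted clique conjecture. Fix a rational $\nu\in(0,1]$, an integer $\chi\ge8$ and $\epsilon>0$. Put
$$s=\lceil k^\nu\rceil,\qquad d=k^3,\qquad T=k^\chi,$$
and let $D$ be the largest power of two not exceeding $\sqrt T/k^2$. For every efficient policy, which may know all these quantities, and for all large $k$, there is a linear market with review period $D$, two $s$-sparse regimes and at most $k$ change-points on which
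$$R_T\ge k^{-\epsilon}\sqrt{skT}.$$

A market with review period $D$ also has every smaller review period. The markets of Theorem 4 have tree length at most $k+s+3$ and path length at most $(k+1)(s+1)$. The four theorems therefore give the following.

**Corollary 1.** Take $s,d,T$ as in Theorem 4, with $K=k+s+3$ and $N=(k+1)(s+1)$. Under the planted clique conjecture, the optimal worst-case regret over the linear markets in $\mathcal M(K,N,D)$ is as follows, up to a factor $k^{\epsilon}$ for every $\epsilon>0$.

| | $D\ge\sqrt{sT}$, including exogenous | $D\le\sqrt T/k^2$, including fully reactive |
|---|---|---|
| All policies | $\sqrt{KT}$ | $\sqrt{KT}$ |
| Efficient policies | $\sqrt{KT}$ | $\sqrt{NT}$ |

Only the lower bound in the bottom right entry uses the conjecture.

**A sketch of the proof of Theorem 4.** The market runs through about $k^2$ *spells*, one for each of a set of vertices in a graph. It visits the second regime in the spells of clique vertices. A spell ends early once the seller has experimented by a fixed amount, so that no spell reveals more than one row of the adjacency matrix.

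A policy with small regret must keep most ordinary spells quiet, and must move its prices in most clique spells. The spells in which it moves its prices then form a small set that contains many clique vertices. Such a set exposes the clique.

## 5. Conclusion and Discussion

In a high-dimensional market, the statistical cost of change-points is governed by the tree length of the regimes. An efficient seller can attain this cost when the market is exogenous or slow to react. When the market reacts faster, the planted clique conjecture implies that an efficient seller must, in the worst case, pay for the full path. This gives a computational justification for restarting under reactive changes.

We leave three questions open. We have not determined the efficient rate for review periods between $\sqrt T/k^2$ and $\sqrt{sT}$. We do not know whether the factor $e^{C\sqrt{\log s}}$ is necessary. Finally, our upper bounds cover a scalar price sensitivity, but our lower bounds are proved for a sensitivity that depends on the covariates.

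## References

Auer P, Gajane P, Ortner R (2019) Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.

Ban GY, Keskin NB (2021) Personalized dynamic pricing with machine learning: High-dimensional features and heterogeneous elasticity. *Management Science* 67(9).

Beimel A, Kaplan H, Mansour Y, Nissim K, Saranurak T, Stemmer U (2022) Dynamic algorithms against an adaptive adversary: Generic constructions and lower bounds. *STOC*.

Berthet Q, Rigollet P (2013) Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

Besbes O, Zeevi A (2011) On the minimax complexity of pricing in a changing environment. *Operations Research* 59(1).

Bousquet O, Warmuth MK (2002) Tracking a small set of experts by mixing past posteriors. *JMLR* 3.

Brennan M, Bresler G, Huleihel W (2018) Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

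Chen Y, Lee CW, Luo H, Wei CY (2019) A new algorithm for non-stationary contextual bandits: Efficient, optimal, and parameter-free. *COLT*.

Cutkosky A, Orabona F (2018) Black-box reductions for parameter-free online learning in Banach spaces. *COLT*.

Foster DJ, Rakhlin A (2020) Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Gafni T, Iyengar G, Zeevi A (2026) Data reuse in non-stationary learning. arXiv:2610.10340.

Gaillard P, Wintenberger O (2018) Efficient online algorithms for fast-rate regret bounds under sparsity. *NeurIPS*.

Herbster M, Warmuth MK (1998) Tracking the best expert. *Machine Learning* 32.

Imase M, Waxman BM (1991) Dynamic Steiner tree problem. *SIAM Journal on Discrete Mathematics* 4(3).

Jiang F, Zhao Z (2026) On non-stationary dynamic pricing: Adaptivity and optimality. arXiv:2607.24115.

Kane D, Liu S, Lovett S, Mahajan G (2022) Computational-statistical gap in reinforcement learning. *COLT*.

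Keskin NB, Zeevi A (2017) Chasing demand: Learning and earning in a changing environment. *Mathematics of Operations Research* 42(2).

Lazzaretto M, Peters J, Pfister N (2026) Invariance-based dynamic regret minimization. arXiv:2603.03843.

Li C, Wu Q, Wang H (2021) Unifying clustered and non-stationary bandits. *AISTATS*.

Ma Z, Wu Y (2015) Computational barriers in minimax submatrix detection. *Annals of Statistics* 43(3).

Marinov TV, Zimmert J (2021) The Pareto frontier of model selection for general contextual bandits. *NeurIPS*.

van Erven T, Koolen WM (2016) MetaGrad: Multiple learning rates in online learning. *NIPS*.

Vershynin R (2018) *High-Dimensional Probability*. Cambridge University Press.

Zhao Z, Jiang F, Yu Y, Chen X (2023) High-dimensional dynamic pricing under non-stationarity: Learning and earning with change-point detection. arXiv:2303.07570.

Zheng K, Luo H, Diakonikolas I, Wang L (2019) Equipping experts/bandits with long-term memory. *NeurIPS*.

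---

# Appendix

## A. Proofs of Propositions 1 and 2

It is convenient to draw a *test record* in every period. It consists of $z_t$, a uniform price in $\{p_l,p_u\}$, and the demand at that price. An experiment reveals the record, and $g_t$ always refers to it. Given the market's commitment, the records of a block are independent of each other and of the seller's coins. Let $\mathbb E_t$ condition on everything determined before the record of period $t$, including commitments and coins.

We use three facts. First, the loss in any period is at most $C$. By Assumptions 1(iv) and 2, posting $\varphi(z_t,v)$ for a predictable $v$ has conditional expected loss at most $C\|v-\theta_t\|^2$.

Second, for a test record, $\mathbb E_t\,x_tx_t^\top$ is the Kronecker product of a fixed positive definite $2\times2$ matrix with $\mathbb E_t\,z_tz_t^\top$. If $v$ is predictable and $\|v\|_1\le2W$, all arguments of $\psi'$ are bounded. The mean value theorem then gives
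$$\mathbb E_t\,g_t(v)=H(v-\theta_t)\quad\text{for a symmetric $H$ with}\quad c_lI\preceq H\preceq c_uI, \tag{A.1}$$
where $c_l,c_u>0$ are constants. We fix $\gamma=c_l/16$.

Third, let $\Delta$ be predictable with $\|\Delta\|_1\le4W$, and put $Y=\langle g_t(v),\Delta\rangle$. We have $|Y|\le(C+|\varepsilon_t|)|x_t^\top\Delta|$ and $|x_t^\top\Delta|\le C$. Hence $\mathbb E_t[Y^2e^{\eta|Y|}]\le C\|\Delta\|^2$ for all small $\eta$. Choose the constant $\eta$ so small that also $\eta|\mathbb E_tY|\le1/2$ and $2C\eta\le\gamma$. Since $e^x\le1+x+x^2e^{|x|}$,
$$\mathbb E_t\,e^{\eta Y}\le1+\eta\,\mathbb E_tY+C\eta^2\|\Delta\|^2\le(1+\eta\,\mathbb E_tY)\,e^{\eta\gamma\|\Delta\|^2}. \tag{A.2}$$

**Proof of Proposition 1.** Apply (A.2) with $\Delta=v_t-u_t^i$, and average over $i$ with the current weights. The linear terms cancel, because $v_t$ is the weighted mean. The total weight is therefore a supermartingale, and
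$$Z=\sum_i\pi(i)\exp\Big(\eta\sum\nolimits'X_t^i\Big)\quad\text{satisfies}\quad\mathbb EZ\le1. \tag{A.3}$$

Let $X_t$ be defined as $X_t^i$, with $u_t$ in place of $u_t^i$. By (A.1),
$$\langle\mathbb E_tg_t(v_t),v_t-u_t\rangle-2\gamma\|v_t-u_t\|^2\ge\tfrac{c_l}{4}\|v_t-\theta_t\|^2-C\|u_t-\theta_t\|^2=:F_t .$$
So (A.2), with $\Delta=u_t-v_t$, gives $\mathbb E_te^{-\eta X_t}\le e^{-\eta F_t}$. Hence $Z'=\exp\{\eta\sum'(F_t-X_t)\}$ has mean at most one.

Finally, $ZZ'\ge\pi(\iota)\exp(\eta\sum'F_t)$, and $\mathbb E\sqrt{ZZ'}\le1$ by the Cauchy–Schwarz inequality. ∎

**Proof of Proposition 2.** The normalizing constant of the prior is at most $|\mathcal C|\{1+4dT(dT)^{-2}\}^{2d}\le e^8|\mathcal C|$. Therefore
$$\log\{1/\pi(u)\}\le C\Lambda(1+\|u-c\|_0)\qquad\text{for every }c\in\mathcal C .$$

Choose $(c,\theta')$ attaining the infimum in (1) within a factor of two. This choice can be made when $I$ begins. Let $u$ agree with $[\theta_I]$ on the coordinates where $\theta_I\ne\theta'$, and with $c$ elsewhere. Then
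$$\|u\|_1\le2W,\qquad\|u-c\|_0\le\|\theta_I-\theta'\|_0,\qquad\|u-\theta_I\|^2\le\|c-\theta'\|^2+4W^2/T^2 .$$
By Proposition 1 and Markov's inequality, with the stated probability, the outputs $v_t$ of this aggregation satisfy
$$\sum_{t\in I}\|v_t-\theta_I\|^2\le C\big\{|I|\,\|u-\theta_I\|^2+\Lambda(1+\|\theta_I-\theta'\|_0)\big\}.$$
Averaging and projecting preserve the resulting bound on the mean squared error, and rounding adds at most $2W/T$ to the distance. This proves the first inequality in (1).

For the second, take $c=0$. The choice $\theta'=0$ gives the bound $Cs\Lambda/|I|$. Next put $\lambda=\sqrt{\Lambda/|I|}$, and let $\theta'$ keep only the entries of $\theta_I$ of size at most $\lambda$. Then $\|\theta'\|^2\le W\lambda$ and $\|\theta_I-\theta'\|_0\le W/\lambda$, which gives the bound $C(\lambda+\lambda^2)$. As the squared error never exceeds $4W^2$, it is at most $C\lambda$. ∎

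## B. Proof of Theorem 1

Write $\Gamma$ for any factor of the form $C\Lambda^Ce^{C\sqrt{\log s}}$, and put $\mathcal B=\sqrt{KT}+sT/D$. Fix an epoch with rate $q$, and condition on the history before its first period $t_0$.

The *continued run* is the run in which this epoch is never stopped. It agrees with the actual run until the epoch ends. The bound $K(\boldsymbol\theta)\le K$ holds for it too. Lemmas B.1 and B.2 concern the continued run.

**Lemma B.1 (the library).** Let $e_0(t)=\min_{c\in\mathcal C_t}\|c-\theta_t\|^2$. Then $\mathbb E\sum_{t\ge t_0}e_0(t)\le\Gamma(K/q+\mathcal B)$.

**Proof.** *Step 1: groups of regimes.* Let $b=\lceil2e^{\sqrt{\log s}}\rceil$, and let $h\ge1$ be minimal with $b^h\ge s$. Then $h\le1+\sqrt{\log s}$.

Process the distinct regimes in order of first appearance. Each is a level-0 centre. Whenever a level-$(j-1)$ centre is created, with $1\le j<h$, attach it to an existing level-$j$ centre within Hamming distance $b^j$. If there is none, make it a level-$j$ centre, attached to itself.

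A level-$j$ *group* consists of the regimes whose chain of attachments reaches a given level-$j$ centre. Let the single level-$h$ group consist of all regimes and the zero vector. The groups are nested, and each level-$j$ group has Hamming diameter at most $4b^j$. The groups of a regime are determined when the market first commits to it.

For $j<h$, the number $n_j$ of level-$j$ groups satisfies
$$n_jb^j\le2K. \tag{B.1}$$
Indeed, the centres are at mutual distance at least $b^j$. Traversing every edge of the tree that defines $K(\boldsymbol\theta)$ twice gives a closed walk through all of them, of length at most $2K$. This proves (B.1) when $n_j\ge2$. When $n_j=1$, use $b^j\le s\le K$.

*Step 2: a good event.* The maximal clean intervals partition $[t_0,T]$. Let $U_\ell$ be the union of those of length $\ell$. If $\ell<D$, the parent of such an interval contains a change or protrudes from $[t_0,T]$. Hence $|U_\ell|\le\min\{T,4K\ell\}$. Using this for $\ell<D$, and $\tau_D\le C_1s\Lambda$ for $\ell=D$, we get
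$$|U_\ell|\,\tau_\ell/\ell\le C\Lambda\mathcal B\qquad\text{for every }\ell. \tag{B.2}$$

For each $\ell$ and each group, list the periods of $U_\ell$ whose regime lies in the group, as $t_1<t_2<\cdots$. For a power of two $\lambda\le\ell$, cut the list into consecutive *pieces* of $\lambda$ periods. Each piece is a clean interval.

Let $\kappa$ be the smallest power of two that is at least $20\Lambda/q$. Whether an interval is a piece, and its position in the list, are determined before its coin is tossed. So the probability that $\kappa$ specified consecutive pieces exist and include no learning window is at most $(1-q)^\kappa\le(dT)^{-20}$.

By a union bound and Proposition 2, the following two statements hold outside an event of probability at most $C/T$:

- any $\kappa$ consecutive pieces, in any list, include a learning window;
- inequality (1) holds for every clean learning window.

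Since $e_0(t)\le W^2$, the exceptional event contributes at most $C$ to the expectation. From now on we work outside it.

*Step 3: a recursion.* Fix $\ell$. For $t\in U_\ell$, let $e_j(t)$ be the squared Euclidean distance between $\mathcal C_t$ and the level-$j$ group of $\theta_t$. This agrees with the definition of $e_0$. Also $e_j\le W^2$ and $e_h=0$.

Consider the list of a level-$j$ group, with $j<h$. We claim that
$$e_j(t_n)\le C_0\,e_{j+1}(t_{\lceil n/4\rceil})+\frac{Cb^{j+1}\Lambda\kappa}{n}+\frac{\tau_\ell}{\ell}. \tag{B.3}$$
This is immediate if $n\le4\kappa$. Otherwise, choose the power of two $m$ with $2m<n\le4m$, so that $m\ge\kappa$. Put $\lambda=\min\{\ell,m/\kappa\}$.

The periods $t_{m+1},\dots,t_{2m}$ form at least $\kappa$ pieces of length $\lambda$. One of them is a learning window $I$. Its estimate belongs to $\mathcal C_{t_n}$, and $\theta_I$ belongs to the group. Thus $e_j(t_n)\le\|\hat\theta_I-\theta_I\|^2$.

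If $\lambda=\ell$, the second inequality in (1) gives (B.3). If $\lambda<\ell$, note that the library used on $I$ contains $\mathcal C_{t_{\lceil n/4\rceil}}$. Apply the first inequality in (1) to a pair $(c,\theta')$ attaining $e_{j+1}(t_{\lceil n/4\rceil})$. Both $\theta_I$ and $\theta'$ lie in the same level-$(j+1)$ group, so $\|\theta_I-\theta'\|_0\le4b^{j+1}$. Since $|I|\ge n/(4\kappa)$, we again obtain (B.3).

Put $E_j=\sum_{t\in U_\ell}e_j(t)$. Sum (B.3) over $n$ and over the level-$j$ groups. The map $n\mapsto\lceil n/4\rceil$ is at most four-to-one, so
$$E_j\le4C_0E_{j+1}+Cn_jb^{j+1}\Lambda^2\kappa+|U_\ell|\,\tau_\ell/\ell. \tag{B.4}$$
With (B.1), (B.2) and $E_h=0$, this gives
$$E_0\le C(4C_0)^h\big(bK\Lambda^3/q+\Lambda\mathcal B\big).$$
Summing over the $O(\Lambda)$ values of $\ell$ proves the lemma. ∎

**Lemma B.2 (the tracker).** $\mathbb E\sum_{t\ge t_0}\|v_t-\theta_t\|^2\le\Gamma(K/q+\mathcal B)$.

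**Proof.** We build a predictable sequence of slots, with contents $u_t$. Move to a closest library entry at the start of each segment, and whenever the current entry has squared error above $2e_0(t)+1/T$.

Each move within a segment halves an error that exceeds $1/T$. There are therefore at most $CK\Lambda$ moves in all, and the prior probability of the sequence is at least $\exp(-CK\Lambda^2)$.

The coin $B_t$ is independent of $(v_t,u_t,\theta_t)$. Proposition 1 and Jensen's inequality give
$$q\,\mathbb E\sum_t\|v_t-\theta_t\|^2\le Cq\,\mathbb E\sum_t\{e_0(t)+1/T\}+CK\Lambda^2 .$$
Now apply Lemma B.1. ∎

**Lemma B.3 (the audits).** The expected regret of the epoch is at most $C\Lambda^2(qT+\mathcal B)$. The probability that the epoch is stopped is at most $\Gamma\{K/(q^2T)+\mathcal B/(qT)\}$.

**Proof.** Both claims are trivial for $q=1$, so let $q<1$. Then $q^2T\ge s$.

For each $\ell\le D$, at most $\min\{K,T/\ell\}$ intervals of length $\ell$ in $\mathcal D$ are not clean. For $\ell>D$, there are at most $T/\ell$ intervals in all. Hence
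$$\sum_{I\in\mathcal D\text{ not clean}}\tau_{|I|}\le C\Lambda^2\mathcal B. \tag{B.5}$$

For clean $I$, compute $\check\theta_I$ from the test records, whether or not $I$ is audited. Let $A_I$ indicate that an audit of $I$ would raise an alarm. Put $\mathrm{err}(I)=\sum_{t\in I}\|v_t-\theta_t\|^2$.

By Proposition 2, outside an event of probability $2T(dT)^{-10}$, we have $|I|\,\|\check\theta_I-\theta_I\|^2\le\tau_{|I|}$ for all clean $I$. The exceptional event contributes at most a constant to each sum of errors or tolerances below. Outside it, the triangle inequality gives
$$\mathrm{err}(I)>9\tau_{|I|}\ \Longrightarrow\ A_I=1\ \Longrightarrow\ \mathrm{err}(I)>\tau_{|I|}. \tag{B.6}$$

Let $t^*$ be the last period of the epoch. For clean $I$, the audit coin of $I$ is independent of the pair $(A_I,\mathbb 1\{\max I\le t^*\})$. To see this, note that the pair is determined by earlier blocks, the current commitment, the test records and the other coins. The tracker and the library do not use audit coins, and the market cannot respond to this coin before the next block.

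*Regret of the epoch.* The score at time $t^*$ is at most $q^2T+Cs\Lambda^2\le C\Lambda^2q^2T$. By the independence just noted,
$$\mathbb E\sum_{I\text{ clean},\ \max I\le t^*}\tau_{|I|}A_I\le C\Lambda^2qT. \tag{B.7}$$

Partition $[t_0,t^*]$ into the maximal clean intervals $I\subseteq[t_0,t^*]$ that satisfy $\mathrm{err}(I)\le9\tau_{|I|}$. Singletons qualify when $C_1$ is large, so this is a partition. The parent of each member is of one of three kinds:

- it protrudes from $[t_0,t^*]$, which happens at most twice for each length;
- it lies in $\mathcal D$ and is not clean;
- it is clean, lies in $[t_0,t^*]$, and has $A=1$ by (B.6).

Each parent has two children, and $\tau_\ell$ is nondecreasing. So (B.5) and (B.7) give
$$\mathbb E\sum_{t=t_0}^{t^*}\|v_t-\theta_t\|^2\le C\Lambda^2(s+\mathcal B+qT).$$
The expected number of experiments is at most $C\Lambda qT$, and $s\le qT$. The first claim follows.

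*Stopping probability.* In the continued run, (B.6) bounds the expected score from clean intervals by $Cq\{1+\Lambda\,\mathbb E\sum_t\|v_t-\theta_t\|^2\}$. Whether an interval is clean is determined before its coin is tossed. So the other intervals contribute at most $Cq\Lambda^2\mathcal B$, by (B.5).

By Lemma B.2, the expected total score is at most $\Gamma(K+q\mathcal B)$. Markov's inequality at level $q^2T$ gives the second claim. ∎

**Completion of the proof.** Let $\Gamma\ge1$ be the factor in Lemma B.3. An epoch with $qT\ge8\Gamma\mathcal B$ is stopped with conditional probability at most $1/4$. The first epoch has $qT\le\sqrt{sT}\le\mathcal B$, and the rate at most doubles between epochs. The expected sum of $qT$ over all epochs is therefore at most $C\Gamma\mathcal B$. There are $O(\Lambda)$ epochs, so Lemma B.3 gives the first bound of the theorem.

For the second bound, take $K=Ms+\Upsilon+1$. In Lemma B.1 use $h=1$ and $b=\max\{2,s\}$. Then $n_0b\le2Ms\le2K$ in (B.4), so every factor $\Gamma$ above may be taken to be $C\Lambda^C$. ∎

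## C. Proof of Theorem 2

Both policies experiment and update independently with probability $q$ in each period. Otherwise they post $\varphi(z_t,v_t)$. Their regret is at most $C(qT+\mathbb E\sum_t\|v_t-\theta_t\|^2)$. In both proofs the comparator is $u_t=[\theta_t]$, which is predictable for every $D$.

**Part (i).** Aggregate, with a uniform prior, all grid-valued paths in $\Theta$ of tree length at most $K$. Such a path is specified by at most $K$ instructions. Each instruction either starts a segment at a given time by copying an earlier regime, or sets one coordinate to a grid value. There are therefore at most $e^{CK\Lambda}$ experts.

Rounding does not increase the tree length, so the realized path $(u_t)$ is one of the experts. Proposition 1 and Jensen's inequality give $\mathbb E\sum_t\|v_t-\theta_t\|^2\le CK\Lambda/q$. Take $q=\min\{1,\sqrt{K\Lambda/T}\}$.

**Part (ii).** Run a separate aggregation for each of the $2d$ coordinates. Its experts are sequences of grid values in $[-W,W]$. The prior is the Markov chain that starts from zero and, in each period, jumps to a uniform grid value with probability $1/(dT)$. Let $v_t$ collect the weighted means, which fixed share computes efficiently.

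The vector $v_t$ may leave $\Theta$. We correct for this with a projection device similar to that of Cutkosky and Orabona (2018). Let $\bar v_t$ be the projection of $v_t$ onto $\Theta$, and put
$$\tilde g_t=g_t(\bar v_t)+\mu_0(v_t-\bar v_t),\qquad\mu_0=\frac{c_u^2}{2c_l}+\frac{c_l}{2}.$$
Coordinate $i$ is updated by the rule of Section 3.2, with $\tilde g_{t,i}$ in place of $g_t(v_t)$.

Since $|\tilde g_{t,i}|\le C(1+|\varepsilon_t|)$, inequalities (A.2) and (A.3) hold in each coordinate, after reducing $\eta$ if necessary. The negative log prior probabilities of the coordinate sequences of $(u_t)$ sum to at most $CN\Lambda$. Applying Jensen's inequality to (A.3) and summing over coordinates gives
$$q\,\mathbb E\sum_t\big\{\langle\mathbb E_t\tilde g_t,v_t-u_t\rangle-\gamma\|v_t-u_t\|^2\big\}\le CN\Lambda. \tag{C.1}$$

Put $e=\bar v_t-\theta_t$ and $f=v_t-\bar v_t$. The projection property gives $\langle e,f\rangle\ge0$. By (A.1), $\mathbb E_t\tilde g_t=He+\mu_0f$, and therefore
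$$\langle\mathbb E_t\tilde g_t,v_t-\theta_t\rangle\ge c_l\|e\|^2-c_u\|e\|\|f\|+\mu_0\|f\|^2\ge\tfrac{c_l}{4}\|v_t-\theta_t\|^2 .$$
Also $\|\mathbb E_t\tilde g_t\|\le C\|v_t-\theta_t\|$. Each summand in (C.1) is thus at least $\frac{c_l}{16}\|v_t-\theta_t\|^2-C\|u_t-\theta_t\|^2$.

It follows that $\mathbb E\sum_t\|v_t-\theta_t\|^2\le CN\Lambda/q$. Take $q=\min\{1,\sqrt{N\Lambda/T}\}$. ∎

## D. Proof of Theorem 3

In a linear market, put $a_t=1-p_t\in[-1,1]$ and $\omega_t=\zeta_t^\top w_t\in[-\frac12,\frac12]$. Completing the square shows that the loss in period $t$ is
$$\mathrm{loss}_t=(1+\omega_t)(a_t-a_t^*)^2,\qquad a_t^*=\frac{\omega_t}{2(1+\omega_t)},\qquad\frac{|\omega_t|}{3}\le|a_t^*|\le|\omega_t|. \tag{D.1}$$

Take $J=\lfloor(K-2)/3\rfloor$ consecutive intervals of length $\ell=\lfloor T/J\rfloor$, and keep the last parameter for any remaining periods. On each interval, let $w_t=\pm\rho e_1$ with an independent uniform sign, where $\rho=\ell^{-1/4}/2$. The path length is at most $3J+2\le K$.

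Fix one interval and the signs on the others. Let $P_\pm$ be the laws of the history up to the end of this interval, and let $R_\pm$ be the regrets on it. By (D.1), $a_t^2\le4\,\mathrm{loss}_t+2\rho^2$. Hence
$$\mathrm{KL}(P_+,P_-)=2\rho^2\,\mathbb E_+\sum_ta_t^2\le8\rho^2R_++\tfrac14 .$$

Suppose $R_+\le\ell\rho^2/2$. Then the divergence is at most $1/2$, and so is the total variation distance, by Pinsker's inequality. The event $\{a_t\zeta_{t,1}\le0\}$ costs at least $\rho^2/18$ under $P_+$, and its complement costs at least as much under $P_-$. So $R_++R_-\ge\ell\rho^2/36$. The same inequality is immediate if $R_+>\ell\rho^2/2$.

Averaging over the signs and summing over the intervals gives regret at least $cJ\sqrt\ell\ge c\sqrt{KT}$. ∎

## E. Proof of Theorem 4

We may assume that $\epsilon\le1/2$ is rational. Suppose that an efficient policy has regret at most
$$R=k^{-\epsilon}\sqrt{skT}$$
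on all the markets in the statement, for infinitely many $k$. We construct a test that contradicts the conjecture. All limits are along these values of $k$.

Put
$$n=\lceil k^{2+\epsilon/2}\rceil,\qquad d'=\Big\lfloor\frac{ns}{k}\Big\rfloor,\qquad L=\frac{\sqrt{skT}}{n},\qquad\bar\ell=\frac{T}{2n},$$
$$\mu=\frac1{10\sqrt{\log n}},\qquad\lambda=C_2L\log T,$$
where $C_2$ is a large absolute constant. Since $T\ge k^8$ and $s\to\infty$, for large $k$ we have
$$\max\{d',s^2\}\le n\le L,\qquad D\le L\le\bar\ell,\qquad d'<d-1 .$$

### E.1 The markets

Let $P\subseteq\{1,\dots,n\}$ and $S\subseteq\{1,\dots,d'\}$ satisfy
$$k/4\le|P|\le k/2,\qquad s/4\le|S|\le2s/5. \tag{E.1}$$
Put $w=(\mu/\sqrt\lambda)\mathbf 1_S$. Then $\|w\|_1\le s\mu/\sqrt\lambda\le1/2$.

The market runs through $n$ consecutive spells. A spell ends at the first block boundary at which either the sum of $a_t^2$ over the spell is at least $L$, or the length of the spell is at least $\bar\ell$. In spell $i$, the market follows (2) with $w_t=w$ if $i\in P$, and with $w_t=0$ otherwise. After the last spell, $w_t=0$.

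This market has review period $D$, two $s$-sparse regimes and at most $k$ change-points. Each spell lasts at most $\bar\ell+D\le T/n$ periods, so all spells finish by time $T$. In each spell, $\sum a_t^2\le L+D\le2L$.

Call a spell *loud* if $\sum a_t^2\ge L$ over it. Let $Q$ be the set of indices of the loud spells.

**Lemma E.1.** With probability at least $0.9-o(1)$, uniformly over $(P,S)$ satisfying (E.1),
$$|Q|\le21k^{2-\epsilon/2}\qquad\text{and}\qquad|Q\cap P|\ge k/5 .$$

**Proof.** By Markov's inequality, the total loss is at most $10R$ with probability at least $0.9$. Assume this event.

In a spell outside $P$, the loss equals $\sum a_t^2$. Hence
$$|Q|\le10R/L+k\le21k^{2-\epsilon/2}.$$

The variables $(\zeta_t^\top w)^2/\|w\|^2$ are independent, have mean one and lie in $[0,s]$. By Chernoff's bound, with probability at least $1-Te^{-\bar\ell/(8s)}=1-o(1)$, every run of $\lceil\bar\ell\rceil$ consecutive periods satisfies $\sum(\zeta_t^\top w)^2\ge\bar\ell\|w\|^2/2$. Assume this event too.

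A spell in $P\setminus Q$ has length at least $\bar\ell$. By (D.1), $\mathrm{loss}_t\ge\omega_t^2/36-a_t^2/2$. The loss in such a spell is therefore at least
$$\frac{\bar\ell\|w\|^2}{72}-\frac L2\ \ge\ \frac{c\sqrt{sT/k}}{\log^2T}.$$
Here we used $\|w\|^2\ge cs/(L\log^2T)$ and $L=(k/n)\sqrt{sT/k}$.

As the total loss is at most $10R$, it follows that $|P\setminus Q|\le Ck^{1-\epsilon}\log^2T=o(k)$. Since $|P|\ge k/4$, the lemma follows. ∎

### E.2 Simulating the market from a graph

We are given a graph on $3n$ vertices, split into fixed parts $V_1,V_2,V_3$ of size $n$. Identify $V_1$ with the spells, and identify the first $d'$ vertices of $V_2$ with the first $d'$ coordinates of $\zeta_t$.

If a clique is planted, let $P$ and $S$ be its intersections with these two sets. Their expected sizes are $k/3$ and $(1+o(1))s/3$. With probability $1-o(1)$, condition (E.1) holds and the clique meets $V_3$. In the planted case, we condition on such a clique.

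**Step 1: from edges to Gaussian variables.** This step is a rejection kernel, as in Ma and Wu (2015) and Brennan et al. (2018). Let $\phi$ be the standard normal density. Let $f_1$ be the density of $N(\mu,1)$ conditioned to be at most $1/(2\mu)$. For large $n$ we have $f_1\le2\phi$, so $f_0=2\phi-f_1$ is also a density.

For $i\in V_1$ and $j\le d'$, draw $X_{ij}$ from $f_1$ if the edge $ij$ is present, and from $f_0$ if it is absent. Both can be sampled by rejection from $\phi$. Stopping each sampler after $n$ trials changes the joint law by $o(1)$ in total variation.

A fair edge yields exactly $N(0,1)$. A clique edge yields a law within $n^{-8}$ of $N(\mu,1)$ in total variation. So, up to total variation $o(1)$, the rows $X_i\in\mathbb R^{d'}$ are independent and
$$\sqrt\lambda X_i\sim N(\lambda w^{(i)},\lambda I),\qquad w^{(i)}=w\,\mathbb 1\{i\in P\}.$$
Here and below, vectors are restricted to their first $d'$ coordinates.

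**Step 2: answering prices from one row.** At the start of spell $i$, set $Y=\sqrt\lambda X_i$ and $A=\lambda I$. In each period, draw $\zeta_t$ afresh, pass the full covariate to the policy, and receive $p_t$. Put $u=a_t\zeta_t\in\mathbb R^{d'}$.

Abort unless $A-uu^\top\succeq\lambda I/2$. Otherwise $u^\top A^{-1}u<1$. Draw a fresh $G\sim N(0,1)$, and set
$$\xi=u^\top A^{-1}Y+\sqrt{1-u^\top A^{-1}u}\;G,\qquad y_t=2-p_t+\xi .$$
Then update
$$Y\leftarrow Y-u\xi,\qquad A\leftarrow A-uu^\top .$$

Suppose that, given the history seen by the policy, $Y\sim N(Aw^{(i)},A)$. Then $\xi\sim N(u^\top w^{(i)},1)$ and $\mathrm{Cov}(Y,\xi)=u$. So $Y-u\xi$ is independent of $\xi$, and it has law
$$N\big((A-uu^\top)w^{(i)},\,A-uu^\top\big).$$
By induction, until an abort, the demands have exactly the law (2) in the market of Section E.1.

The simulator can apply the rule that ends a spell, since that rule depends only on the prices. All matrices $A$ are well conditioned, so polynomial precision suffices, at a further cost of $o(1)$ in total variation.

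**Step 3: aborts are rare.** We use Theorem 4.4.5 of Vershynin (2018). It implies that a $j\times d'$ matrix of independent signs has operator norm at most $C(\sqrt j+\sqrt{d'}+x)$ with probability at least $1-2e^{-x^2}$.

Take $x^2=3j\log T$, and apply a union bound over all sets of $j$ periods and all $j\ge1$. With probability $1-o(1)$,
$$\Big\|\sum_{t\in J}\zeta_t\zeta_t^\top\Big\|\le C(d'+|J|\log T)\qquad\text{for every }J\subseteq\{1,\dots,T\}.$$
On this event, whatever prices the policy chooses, the sums over any one spell satisfy
$$\Big\|\sum_ta_t^2\zeta_t\zeta_t^\top\Big\|\le\int_0^1\Big\|\sum_{t:\,a_t^2>x}\zeta_t\zeta_t^\top\Big\|\,dx\le C(d'+2L\log T)\le\frac\lambda2 ,$$
provided $C_2$ is large. So no abort occurs, and Lemma E.1 applies to the simulated interaction.

### E.3 The test

Run the simulation through the $n$ spells, with the policy held to its polynomial time bound. For $i\in V_1$ and $j\in V_3$, let $E_{ij}=1$ if the edge $ij$ is present, and $E_{ij}=-1$ otherwise. Declare that a clique is present if the simulation completes, $|Q|\le21k^{2-\epsilon/2}$, and
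$$\max_{j\in V_3}\sum_{i\in Q}E_{ij}\ge k/10 .$$
The test runs in time polynomial in $k$. The simulation never reads the edges between $V_1$ and $V_3$. Given the clique, if there is one, $Q$ is therefore independent of these edges.

Suppose there is no planted clique. By Hoeffding's inequality and a union bound, the test errs with probability at most $n\exp(-ck^{\epsilon/2})=o(1)$.

Suppose a clique is planted, and fix one of its vertices $j\in V_3$. On the event of Lemma E.1, the sum $\sum_{i\in Q}E_{ij}$ contains at least $k/5$ terms from $P$, each equal to one. Its other terms are at most $21k^{2-\epsilon/2}$ independent fair signs. By Hoeffding's inequality, these sum to at least $-k/10$ with probability $1-o(1)$. The test therefore detects the clique with probability at least $0.9-o(1)$.

The two error probabilities sum to at most $0.1+o(1)$ for infinitely many $k$, on graphs with $3n\ge k^{2+\epsilon/2}$ vertices. This contradicts the planted clique conjecture. ∎
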